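# All-or-Nothing Hardness of Abstraction via Soft Homomorphisms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A soft homomorphism maps each state of a Markov Decision Process (MDP) to a distribution over the states of a second MDP, preserving expected rewards and dynamics. When both MDPs are given, such a mapping can be found in polynomial time. We ask how much an agent can compress a task if it knows only that a tiny soft image exists. In the worst case it cannot save a single state: it is NP-hard to distinguish an $n$-state, five-action MDP that has a four-state soft image from one whose soft images all have at least $n$ states. Both numbers are optimal, since three-state images can be recognized in polynomial time and every MDP is an image of itself. For normalized rewards, a gap of six states against $0.9n$ persists when a constant error is allowed in every constraint.

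**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Theory

**Keywords:** state abstraction, Markov decision process, soft homomorphism, hardness of approximation

## 1. INTRODUCTION

An agent can often solve a large *target* task by relating it to a small *source* task. In *transfer* the source is supplied, and in *abstraction* the agent must invent it. Sorg and Singh [15] introduced soft homomorphisms for transfer. Because their mapping is stochastic, the search for it is a convex problem. They proposed efficient abstraction algorithms as a next step.

There are reasons for optimism. When actions are not renamed, the smallest discrete homomorphic image is the bisimulation quotient, which is computable in polynomial time [5]. One way to build soft images is to factor the transition matrices into stochastic matrices [2], and nonnegative matrix factorization takes polynomial time for every fixed inner dimension [1]. We therefore ask a modest question. *If a target is promised to have a soft image of constant size, can an agent find any soft image smaller than the target?*

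We show that it cannot, unless P = NP. A promise of four states does not help in finding $n-1$ states (Theorem 1), whereas three states can be recognized efficiently (Theorem 2). A linear gap remains for approximate soft homomorphisms (Theorem 3).

To our knowledge, the complexity of soft abstraction has not been studied. The closest work concerns probabilistic automata. Kiefer and Wachter [9] show that their minimization is NP-hard, and Chistikov et al. [3] relate the covering of Markov chains to nonnegative factorization. In those reductions the small model grows with the input. Kiefer and Tang [8] show that finding approximate discrete quotients is NP-hard for a fixed size of five. For a related promise problem on spaces of $N\times N$ matrices, Guruswami, Ren and Tang [6] separate rank one from rank $N^{c/\log\log N}$ over finite fields of characteristic two, assuming NP has no subexponential algorithms. Our gap runs from the least possible constant to the full size of the input, and assumes only P ≠ NP.

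The proof has two ingredients. The first is a four-state MDP that forces a particular kind of state to appear in *every* source, however large. A satisfying assignment can be read off at that state, provided the mapping identifies certain mixtures of target states. The second is a pair of actions under which a mapping either makes all of these identifications or has full rank.

### 1.1 Background on Soft Homomorphisms

We describe a finite MDP $M$ with states $S$ and actions $A$ by stochastic matrices $T^a$ and reward columns $R^a$. Distributions and signed measures are row vectors, and $\delta_s$ is the point mass at $s$. Targets have rational entries written in binary. Sources and mappings may have arbitrary real entries.

*Definition 1* ([15]). A *soft homomorphism* from $M$ to an MDP $M'$ with states $X$ and the same actions is a stochastic $|S|\times|X|$ matrix $F$ such that, for all $a\in A$,

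$$T^aF=FT'^a,\qquad R^a=FR'^a. \tag{1}$$

We write $f_s$ for row $s$ of $F$. The *lifted Q-function* is $\hat Q(s,a)=\sum_x f_s(x)Q^*(x,a)$.

*Definition 2.* The *soft size* $\operatorname{sz}(M)$ is the least number of states of an MDP to which $M$ has a soft homomorphism.

The identity mapping shows that $\operatorname{sz}(M)\le|S|$. By (1), the column space of $F$ contains $\mathbf 1$ and every $R^a$, and it is invariant under every $T^a$.

Our reductions start from 1-in-3 SAT, which is NP-complete [14]. Each clause has three literals and is satisfied when exactly one is true.

## 2. EXACT ABSTRACTION

### 2.1 A Rigid Square

The *square* is an MDP on the four *corners* $s=(s_1,s_2)\in\{\pm1\}^2$. It has two deterministic actions:

- COPY moves to $(s_1,s_1)$ with reward $s_1$.
- FLIP moves to $(s_2,-s_2)$ with reward $s_2$.

We use the following basis of signed measures on the corners:

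$$p(s)=\tfrac14,\qquad u(s)=\tfrac{s_1}4,\qquad v(s)=\tfrac{s_2}4,\qquad w(s)=\tfrac{s_1s_2}4.$$

Since $\delta_s=p+s_1u+s_2v+s_1s_2w$, the actions transform the basis as follows:

$$\begin{aligned}
\text{COPY}&:\ (p,u,v,w)\mapsto(p+w,\ u+v,\ 0,\ 0),\\
\text{FLIP}&:\ (p,u,v,w)\mapsto(p-w,\ 0,\ u-v,\ 0).
\end{aligned} \tag{2}$$

Let $\mu_\pm=p\pm w$ be the uniform distributions on the two diagonals. Every action sequence has the same value from $\mu_+$ as from $\mu_-$. Lemma 1 implies that no soft homomorphism can identify them. This is an analogue of Spekkens's preparation contextuality [16], in which indistinguishable mixtures require different hidden-variable representations. That idea motivates the constructions here and in Section 3.

**LEMMA 1.** *Let $F$ be a soft homomorphism from the square to any finite MDP. There are $\sigma\in(0,1]$ and $x^*\in X$ such that $(\sigma p-u)F\ge0$, $(pF)(x^*)>0$, and the functional*

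$$\lambda(\nu)=\frac{(\nu F)(x^*)}{(pF)(x^*)} \tag{3}$$

*satisfies $\lambda(\mu_-)=0$, $\lambda(w)=1$ and $\lambda(u)=\sigma$.*

PROOF. Opposite corners have different rewards, so $f_s\ne f_{-s}$. Define

$$\sigma=\max\frac{f_s(x)-f_{-s}(x)}{f_s(x)+f_{-s}(x)}\in(0,1],$$

where the maximum is over all $s,x$ with nonzero denominator. Let

$$g_s=\sigma(f_s+f_{-s})-(f_s-f_{-s})\ge0.$$

Then $4(\sigma p-u)F=g_{++}+g_{+-}\ge0$, which is the first claim.

Let $Z_s=\{x:g_s(x)=0\}$ and $h_s=f_s(Z_s)$. A corner attaining the maximum has $h_s>0$.

Call two corners *neighbors* if they differ in one coordinate. Each action merges a corner $s$ with one of its two neighbors, and the two actions use different neighbors. Suppose action $a$ sends both $s$ and its neighbor $s'$ to $t$. Both actions commute with negation, so (1) gives

$$f_sT'^a=f_t,\qquad g_sT'^a=g_{s'}T'^a=g_t.$$

The vectors $g_s,g_{s'}$ are nonnegative and $g_t$ vanishes on $Z_t$. Hence every source state that can enter $Z_t$ under $a$ lies in $Z_s\cap Z_{s'}$. It follows that

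$$h_t\le f_s(Z_s\cap Z_{s'})\le h_s. \tag{4}$$

The transitions of the square contain the closed walk

$$(+,+)\to(+,-)\to(-,+)\to(-,-)\to(-,+)\to(+,-)\to(+,+).$$

Thus all $h_s$ are equal and positive, and equality holds throughout (4).

Choose $x^*\in Z_{++}$ with $f_{++}(x^*)>0$. Equality in (4), for both neighbors of $(+,+)$, places $x^*$ in $Z_{+-}\cap Z_{-+}$. Since $g_{+-}+g_{-+}=2\sigma(f_{+-}+f_{-+})$, both $f_{+-}$ and $f_{-+}$ vanish at $x^*$. This gives $\lambda(\mu_-)=0$ and $\lambda(w)=1$. Finally, $g_{++}(x^*)=g_{+-}(x^*)=0$ gives $\lambda(u)=\sigma$. □

In words, one number $\sigma$ bounds a likelihood ratio over the whole source and is also visible at the single state $x^*$. We use these two roles to obtain a quadratic constraint.

### 2.2 Encoding a Formula

Linear constraints together with one nonconvex quadratic constraint are known to be NP-hard [11, 12]. We prove the form of this fact that we need.

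**LEMMA 2.** *From a 1-in-3 formula with $d$ variables, one can compute in polynomial time a rational system $Ez=b$ in $m$ unknowns with the following properties. Write $\alpha=(z_1+z_2)/2$ and $\beta=(z_1-z_2)/2$.*

*(i) If the formula is satisfiable, some solution $z\in[0,2]^m$ has $4^{-d}\le\alpha\le1$ and $\beta=\alpha^2$.*

*(ii) If some solution $z\ge0$ has $\beta\le\alpha^2$, the formula is satisfiable.*

PROOF. The unknowns are $z_1,z_2$ and $y_j,\bar y_j,r_j,\bar r_j$ for $1\le j\le d$. Define affine expressions by $\alpha_0=\beta_0=1$ and

$$\alpha_j=\frac{\alpha_{j-1}+3y_j}{4},\qquad \beta_j=\frac{\beta_{j-1}+6r_j+9y_j}{16}.$$

The equations are

$$y_j+\bar y_j=1,\quad \bar r_j=r_j+1-\alpha_{j-1}-y_j,\quad z_1=\alpha_d+\beta_d,\quad z_2=\alpha_d-\beta_d.$$

We also require the three literals of each clause, represented by $y_j$ or $\bar y_j$, to sum to 1. Note that $\alpha=\alpha_d$, $\beta=\beta_d$, and

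$$16(\beta_j-\alpha_j^2)=(\beta_{j-1}-\alpha_{j-1}^2)+6(r_j-\alpha_{j-1}y_j)+9y_j(1-y_j). \tag{5}$$

For (i), take a satisfying $y\in\{0,1\}^d$ and set $r_j=\alpha_{j-1}y_j$. Then $4^{-j}\le\alpha_j\le1$ and $\bar r_j=(1-\alpha_{j-1})(1-y_j)$. By (5), $\beta_j=\alpha_j^2$ for all $j$. All unknowns therefore lie in $[0,2]$.

For (ii), we have $y_j\in[0,1]$, and $r_j,\bar r_j\ge0$ gives

$$r_j-\alpha_{j-1}y_j\ge-\min\{\alpha_{j-1}y_j,\ (1-\alpha_{j-1})(1-y_j)\}\ge-y_j(1-y_j).$$

The last step uses the first term of the minimum if $\alpha_{j-1}\le1-y_j$, and the second otherwise. Substituting into (5),

$$16(\beta_j-\alpha_j^2)\ge(\beta_{j-1}-\alpha_{j-1}^2)+3y_j(1-y_j).$$

Hence $\beta_d>\alpha_d^2$ unless every $y_j$ is 0 or 1. In that case $y$ satisfies the formula. □

We now build a three-action MDP $M_0$. Its states are the corners, a state $t_i$ for each unknown $z_i$, and one further state $e$.

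On the corners, COPY and FLIP act as before. The third action, TEST, has reward 0. It sends corner $s$ to $t_1$ if $s_1=1$, and to $t_2$ otherwise.

Every other state $s$ has the expected rewards and next-state distributions of a mixture $\pi_s$ of corners. These mixtures are $\pi_{t_i}=p$ and $\pi_e=p-u$.

Let $V_0$ be the span of the zero-sum vectors

$$\sum_i E_{ki}(\delta_{t_i}-\mu_-)-b_kw\qquad\text{for each row }k\text{ of }E, \tag{6}$$

$$\delta_e+u-\tfrac12(\delta_{t_1}+\delta_{t_2}). \tag{7}$$

**LEMMA 3.** *If the formula is satisfiable, $M_0$ has a soft homomorphism $F$ to a four-state MDP with $V_0F=0$.*

PROOF. Take $z,\alpha,\beta$ from Lemma 2(i). The source is the square with its rewards divided by $\alpha$. In the source, TEST has reward 0 and sends corner $x$ to $\mu_-+\alpha(1+x_1)w$. Define

$$\begin{aligned}
f_s&=\tfrac{1+\alpha}2\,\delta_s+\tfrac{1-\alpha}2\,\delta_{-s}\qquad\text{for corners }s,\\
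f_{t_i}&=\mu_-+z_iw,\\
f_e&=(1-\alpha)\mu_-+\alpha(p-u).
\end{aligned}$$

The vector $\mu_-+cw$ is a distribution for $c\in[0,2]$, so the source and the mapping are both valid.

The mapping sends $(p,u,v,w)$ to $(p,\alpha u,\alpha v,w)$. By (2), condition (1) holds on the corners for COPY and FLIP.

For TEST, acting and then mapping sends $(p,u,v,w)$ to

$$(\mu_-+\alpha w,\ \beta w,\ 0,\ 0).$$

Mapping and then acting gives the same vectors with $\alpha^2$ in place of $\beta$. These agree because $\beta=\alpha^2$.

For any other state $s$, the difference $f_s-\pi_sF$ is a multiple of $w$. Every source transition matrix and reward column annihilates $w$, so (1) holds at $s$ as well.

Finally, $F$ sends (6) to $((Ez)_k-b_k)w=0$. It sends (7) to $f_e+\alpha u-\mu_--\alpha w=0$. □

The converse holds with no restriction on the size of the source.

**LEMMA 4.** *If $M_0$ has a soft homomorphism $F$ to any finite MDP with $V_0F=0$, the formula is satisfiable.*

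PROOF. Apply Lemma 1 to the corner rows of $F$ and the actions COPY and FLIP. Formula (3) defines $\lambda$ on all signed measures over the states of $M_0$, and $\lambda$ vanishes on $V_0$.

Set $z_i=\lambda(\delta_{t_i})\ge0$, and define $\alpha,\beta$ from $z$ as in Lemma 2. Applying $\lambda$ to (6) gives $Ez=b$. Applying it to (7) gives

$$\alpha-\sigma=\lambda(\delta_e)\ge0.$$

For $a=\text{TEST}$, Lemma 1 and (1) give

$$(\sigma p-u)T^aF=(\sigma p-u)FT'^a\ge0.$$

Here $pT^a=(\delta_{t_1}+\delta_{t_2})/2$ and $uT^a=(\delta_{t_1}-\delta_{t_2})/2$. Evaluating at $x^*$ yields $\sigma\alpha-\beta\ge0$. Therefore $\beta\le\sigma\alpha\le\alpha^2$, and Lemma 2(ii) applies. □

### 2.3 All or Nothing

It remains to enforce $V_0F=0$. The next lemma does this for an arbitrary MDP.

**LEMMA 5.** *Let $M_0$ be an MDP with $n_0$ states, and let $V_0$ be spanned by given rational zero-sum row vectors. One can construct in polynomial time an MDP $M$, with $n=2n_0$ states and two additional actions, such that:*

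*(i) If $M_0$ has a soft homomorphism $F_0$ to a $k$-state MDP with $V_0F_0=0$, then $\operatorname{sz}(M)\le k$.*

*(ii) Every soft homomorphism from $M$ of rank less than $n$ restricts to a soft homomorphism $F_0$ from $M_0$ with $V_0F_0=0$.*

PROOF. Give each state $s$ a twin $s'$ with the same rewards and outgoing transitions. Let $V$ be spanned by $V_0$ and all vectors $\delta_s-\delta_{s'}$. Its dimension $q$ satisfies $n/2\le q<n$.

Extend a basis $\nu_1,\dots,\nu_q$ of $V$ to a basis $\nu_1,\dots,\nu_n$ of all row vectors. Let $\phi_1,\dots,\phi_n$ be the dual basis of columns. Define matrices $N_1,N_2$ by

$$\begin{aligned}
N_1\phi_1&=\phi_q, & N_1\phi_j&=\phi_{j-1}\quad(2\le j\le q),\\
N_2\phi_1&=\phi_1+\phi_{q+1}, & N_2\phi_j&=\phi_{q+j}\quad(2\le j\le n-q),
\end{aligned}$$

with all other basis columns sent to zero.

Both matrices annihilate $\phi_{q+1},\dots,\phi_n$. Their rows therefore lie in $V$ and sum to zero. Let $J$ be the all-ones matrix. The two new actions have reward 0 and transition matrices

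$$J/n+\eta N_1\qquad\text{and}\qquad J/n+\eta N_2,$$

where $\eta>0$ is a rational small enough to make both nonnegative. Gaussian elimination computes all of this in polynomial time.

For (i), extend $F_0$ to $F$ by giving twins equal rows. Then $VF=0$, so $N_1F=N_2F=0$. In the source, let both new actions have reward 0 and send every state to the average row of $F$. Condition (1) follows.

For (ii), the original states are closed under the original actions, so the restriction is a soft homomorphism. We show that $VF\ne0$ implies $\operatorname{rank}F=n$.

The column space $W$ of $F$ contains $\mathbf 1$ and is invariant under the new transition matrices. It is thus invariant under $N_1$ and $N_2$. If $VF\ne0$, some $\phi\in W$ has a nonzero coefficient on one of $\phi_1,\dots,\phi_q$. After applying a power of $N_1$, we may assume this is $\phi_1$. Then $N_1N_2\phi$ is a nonzero multiple of $\phi_q$.

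Repeated application of $N_1$ now puts $\phi_1,\dots,\phi_q$ in $W$. Applying $N_2$ to these supplies $\phi_{q+1},\dots,\phi_n$. Hence $W=\mathbb R^n$. □

The main theorem follows from the last three lemmas.

**THEOREM 1.** *Given an MDP $M$ with $n$ states and five actions, it is NP-hard to distinguish*

$$\operatorname{sz}(M)\le4\qquad\text{from}\qquad\operatorname{sz}(M)=n.$$

PROOF. Apply Lemma 5 to the $M_0$ and $V_0$ of Section 2.2. If the formula is satisfiable, Lemmas 3 and 5(i) give $\operatorname{sz}(M)\le4$. If $\operatorname{sz}(M)<n$, some soft homomorphism has rank less than $n$. Lemmas 5(ii) and 4 then show that the formula is satisfiable. □

The abstraction that the agent fails to find can be lossless, and it has no discrete counterpart.

**COROLLARY 1.** *Fix a rational discount factor $\gamma<1$. Theorem 1 holds for targets in which no discrete homomorphism merges two states, and with the further promise that the four-state source, when it exists, has $\hat Q=Q^*$.*

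PROOF. A discrete homomorphism that merges two states is a 0–1 matrix $F$ of rank less than $n$, so it annihilates (7). The corners have distinct reward vectors and hence distinct images. Thus $uF$ has an entry equal to $1/4$. The other terms of (7) contribute only multiples of $1/2$, a contradiction.

All rewards in the target and in the four-state source have magnitude at most $B=4^d$. Add $3B/(1-\gamma)$ to every COPY reward. Shifting one action's rewards by the same constant in both MDPs does not affect (1), so the soft size is unchanged. COPY is now optimal everywhere, and in both MDPs

$$Q^*(\cdot,a)=R^a+\gamma T^a(I-\gamma T^{\rm COPY})^{-1}R^{\rm COPY}.$$

By (1), $\hat Q=Q^*$. □

**COROLLARY 2.** *For MDPs with $N$ states and two actions, it is NP-hard to distinguish soft size at most 20 from soft size at least $N/5$.*

PROOF. Number the actions of $M$ as $a_0,\dots,a_4$, and take the state set $S\times\mathbb Z_5$. Action $c$ increments the counter with reward 0. Action $o$ executes $a_i$ when the counter is $i$, leaving the counter fixed. The same transformation turns a four-state source into one with 20 states.

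Conversely, restrict any soft homomorphism to $S\times\{0\}$. The result is a soft homomorphism from $M$ to the MDP on $X$ in which $a_i$ has transition matrix $(T'^c)^iT'^o(T'^c)^{5-i}$ and reward $(T'^c)^iR'^o$. Hence $|X|\ge\operatorname{sz}(M)$. □

### 2.4 Three States

Unless P = NP, the constant in Theorem 1 cannot be lowered.

**THEOREM 2.** *For $k\le3$ and any number of actions, whether $\operatorname{sz}(M)\le k$ can be decided in polynomial time.*

PROOF. Compute the smallest subspace $W_0$ that contains $\mathbf 1$ and all $R^a$ and is invariant under all $T^a$. It lies in the column space of every soft homomorphism, so $\operatorname{sz}(M)\ge\dim W_0$. Only three cases remain.

If $\dim W_0=1$, rewards do not depend on the state, and one state suffices.

If $\dim W_0=2$, choose $\phi\in W_0$ with minimum 0 and maximum 1. Let $F$ have columns $\phi$ and $\mathbf 1-\phi$. These span $W_0$, so (1) has unique solutions $T'^a,R'^a$. Both unit vectors occur as rows of $F$. Each row of $T'^a$ is therefore a row of the stochastic matrix $T^aF$, and two states suffice.

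If $\dim W_0=3$, let the columns of $\Phi$ be a basis, and write $T^a\Phi=\Phi B^a$. A three-state soft homomorphism must have the form $F=\Phi G$ with $G$ invertible. It exists exactly when some $3\times3$ matrices $G,H$ satisfy

$$GH=I,\qquad \Phi G\ge0,\qquad \Phi G\mathbf 1=\mathbf 1,\qquad HB^aG\ge0\ \text{ for all }a.$$

Indeed, (1) forces $T'^a=HB^aG$. Its rows sum to 1 because $FT'^a\mathbf 1=\mathbf 1=F\mathbf 1$ and $F$ has independent columns. The reward equations are solvable because $R^a\in W_0$.

This system has degree two and 18 real variables. With the degree and number of variables fixed, feasibility is decidable in polynomial time [13]. □

## 3. APPROXIMATE ABSTRACTION

Theorem 1 relies on exact equalities, while the algorithms of [15] tolerate residual error. This section gives a separate reduction that does too.

*Definition 3.* Let $M$ and $M'$ have rewards in $[-1,1]$. A stochastic matrix $F$ is an *$\varepsilon$-approximate soft homomorphism* if, for all $s$ and $a$,

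$$|f_sR'^a-R^a(s)|\le\varepsilon,\qquad d_{TV}(f_sT'^a,\ \delta_sT^aF)\le\varepsilon.$$

Here $d_{TV}$ is half the $\ell_1$ distance. Some bound on source rewards is needed. Otherwise a mapping could put mass $1-\varepsilon$ on a dummy absorbing state, rescale the rewards, and ignore the dynamics.

We use a gap version of 1-in-3 SAT. Håstad [7] showed that, for every $\zeta>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a $7/8+\zeta$ fraction of clauses can be satisfied. Apply the standard replacement of each clause $\ell_1\vee\ell_2\vee\ell_3$ by the 1-in-3 clauses

$$(\neg\ell_1,y_1,y_2),\qquad(\ell_2,y_2,y_3),\qquad(\neg\ell_3,y_3,y_4),$$

with fresh variables $y_i$. These can all be satisfied exactly when the original clause is. Taking $\zeta=1/200$, it is NP-hard to distinguish satisfiable 1-in-3 formulas from *far* formulas, in which every assignment violates at least $1/25$ of the clauses.

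**THEOREM 3.** *Let $\varepsilon=10^{-4}$. Given an $n$-state MDP with rewards in $\{-1,0,1\}$ and transition probabilities that are multiples of $1/4$, it is NP-hard to distinguish the following cases.*

*(i) It has an exact soft homomorphism to a six-state MDP with rewards in $\{-1,0,1\}$.*

*(ii) Every $\varepsilon$-approximate soft homomorphism from it has more than $0.9n$ source states.*

PROOF. Take a 1-in-3 formula on variables $1,\dots,d$, and add a reference variable 0. For $i,j\in\{0,\dots,d\}$ and $\tau=\pm1$, the target has

- the four corners;
- *literal states* $(i,\tau)$;
- *product states* $(i,j,\tau)$ with $i\ne j$;
- states $r_1,\dots,r_K$.

Here $K$ is the least power of two for which $K\ge0.95n$. Let $H$ be the $K\times K$ Sylvester–Hadamard matrix.

Let $\rho$ be uniform on $(0,+)$ and $(0,-)$. We define a family of distributions called *checks*. For each variable $i$, one check is uniform on $(i,+)$ and $(i,-)$. For each clause, one check gives mass $1/4$ to $(0,+)$ and to each of the clause's three literals.

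There are three kinds of actions. Unspecified rewards are 0.

- READ$_1$ and READ$_2$ give rewards $s_1$ and $s_2$, respectively, at corner $s$. They send every state to $p$.
- PROBE$_i$ sends $(i,\tau)$ to $\mu_\tau$. It sends $(j,\tau)$ to $(i,j,\tau)$ for $j\ne i$, and all other states to $p$.
- For each check $\kappa$ and each $l\le K$, action $(\kappa,l)$ sends $r_k$ to $\kappa$ when $H_{kl}=1$. It sends all other states to $\rho$.

*Satisfiable formulas.* Write a satisfying assignment as signs $c_i$, with $+1$ for true and $c_0=1$. The source consists of the corners, with the same rewards, and two zero-reward states $x_+,x_-$. Map each corner to itself, and set

$$f_{(i,\tau)}=\delta_{x_{\tau c_i}},\qquad f_{(i,j,\tau)}=\mu_{\tau c_ic_j},\qquad f_{r_k}=p.$$

In the source, the READ actions send every state to $p$. PROBE$_i$ sends $x_\tau$ to $\mu_{\tau c_i}$ and the corners to $p$. The remaining actions send every state to $(\delta_{x_+}+\delta_{x_-})/2$. This last distribution is the image of $\rho$ and of every check, since each clause has exactly one true literal. Thus (1) holds.

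*Far formulas.* Let $F$ be $\varepsilon$-approximate. We first show that some check satisfies

$$d_{TV}(\kappa F,\rho F)>\theta,\qquad\text{where }\theta=10^{-3}. \tag{8}$$

Fix a corner $s$. Source rewards lie in $[-1,1]$, so $f_s$ gives mass at most $\varepsilon$ to states whose READ$_1$ reward does not have sign $s_1$. The same holds for READ$_2$ and $s_2$. The set on which the two rewards have positive product therefore has mass at least $1-2\varepsilon$ under $\mu_+F$, and at most $2\varepsilon$ under $\mu_-F$. Stochastic matrices do not increase total variation, so PROBE$_i$ gives

$$d_{TV}(f_{(i,+)},f_{(i,-)})\ge1-6\varepsilon.$$

Write $f_{(i,\tau)}=q_i+\tau D_i$, where $q_i$ is the average of the two rows. Let $c_i(x)\in\{\pm1\}$ be the sign of $D_i(x)$, with ties broken arbitrarily. We have $|D_i|\le q_i$ and $\|D_i\|_1\ge1-6\varepsilon$. With products taken pointwise, it follows that $\|D_i-c_iq_i\|_1\le6\varepsilon$.

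Suppose (8) fails for every check, and put $q=\rho F$. Then $\|q_i-q\|_1\le2\theta$, so

$$\|f_{(i,\tau)}-(1+\tau c_i)q\|_1\le6\varepsilon+4\theta. \tag{9}$$

For a clause with check $\kappa$, let $C(x)$ be the sum of $\tau c_i(x)$ over the four literal states in $\kappa$. Averaging (9) over these states and using $\|\kappa F-q\|_1\le2\theta$ gives

$$\tfrac14\,\mathbb E_{x\sim q}|C(x)|\le6\varepsilon+6\theta.$$

Draw $x\sim q$, and declare variable $i$ true when $c_i(x)=c_0(x)$. The clause is satisfied exactly when $C(x)=0$, and otherwise $|C(x)|\ge2$. Each clause is thus violated with probability at most $12(\varepsilon+\theta)<1/25$. This is impossible for a far formula, which proves (8).

Now fix a check whose distance in (8) is $\Delta>\theta$. Shifting the indicator of a suitable subset of $X$ by a constant gives a column $\phi$ with

$$\kappa F\phi=\Delta/2,\qquad \rho F\phi=-\Delta/2.$$

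The matrix $Z_{kl}=f_{r_k}T'^{(\kappa,l)}\phi$ has rank at most $|X|$. By Definition 3, each entry is within $\varepsilon$ of $(\Delta/2)H_{kl}$.

We finish with a standard spectral argument (see [10]). All singular values of $H$ equal $\sqrt K$. By the Eckart–Young theorem [4], a matrix of rank at most $|X|$ has squared Frobenius distance at least $(K-|X|)K\Delta^2/4$ from $(\Delta/2)H$. For $Z$ this squared distance is at most $K^2\varepsilon^2$. Hence

$$|X|\ge K\left(1-\frac{4\varepsilon^2}{\theta^2}\right)=0.96K>0.9n.\qquad\square$$

## 4. DISCUSSION

These results separate transfer from abstraction. In the satisfiable instances of Theorem 1, an agent that is handed the four-state source can find a mapping to it by the convex program of [15]. Without the source, no polynomial-time agent can always remove even one state, unless P = NP.

The difficulty differs from that of minimizing a probabilistic automaton, where only the values of action sequences must be preserved. In the targets of Theorem 1, place each corner at its coordinates, each other state $s$ at the mean of $\pi_s$, and each twin with its original. Rewards are affine in this position, and each action changes the expected position by an affine map. The map is constant for TEST and for the two added actions, the latter because $V$ annihilates both coordinates. Four corner states therefore reproduce the value of every action sequence, whether or not the formula is satisfiable. The hardness comes from requiring the mapping to commute with the dynamics.

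All of our results concern the worst case. Theorem 1 uses probabilities with polynomially many bits, and Theorem 3 uses a growing number of actions. We do not know whether six states can be replaced by four in Theorem 3, and we have not settled the case of a single action. Efficient soft abstraction may still be possible under structural assumptions on the target, but the existence of a very small lossless image is not a sufficient assumption.

## 5. REFERENCES

[1] S. Arora, R. Ge, R. Kannan, and A. Moitra. Computing a nonnegative matrix factorization – provably. In *Proceedings of STOC*, 2012.

[2] A. M. S. Barreto, D. Precup, and J. Pineau. Practical kernel-based reinforcement learning. arXiv:1407.5358, 2014.

[3] D. Chistikov, S. Kiefer, I. Marušić, M. Shirmohammadi, and J. Worrell. On restricted nonnegative matrix factorization. In *Proceedings of ICALP*, 2016.

[4] C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1(3):211–218, 1936.

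[5] R. Givan, T. Dean, and M. Greig. Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence*, 147(1–2):163–223, 2003.

[6] V. Guruswami, X. Ren, and S. Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545, 2026.

[7] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4):798–859, 2001.

[8] S. Kiefer and Q. Tang. Approximate bisimulation minimisation. arXiv:2110.00326, 2021.

[9] S. Kiefer and B. Wachter. Stability and complexity of minimising probabilistic automata. arXiv:1404.6673, 2014.

[10] S. V. Lokam. Spectral methods for matrix rigidity with applications to size–depth trade-offs and communication complexity. *Journal of Computer and System Sciences*, 63(3):449–473, 2001.

[11] T. Matsui. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization*, 9(2):113–119, 1996.

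[12] P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1(1):15–22, 1991.

[13] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. *Journal of Symbolic Computation*, 13(3):255–352, 1992.

[14] T. J. Schaefer. The complexity of satisfiability problems. In *Proceedings of STOC*, pages 216–226, 1978.

[15] J. Sorg and S. Singh. Transfer via soft homomorphisms. In *Proceedings of AAMAS*, pages 741–748, 2009.

[16] R. W. Spekkens. Contextuality for preparations, transformations, and unsharp measurements. *Physical Review A*, 71:052108, 2005.
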